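# Adaptive Regulation of Strict Feedback Systems with KL Guarantees Independent of the Controller State

Claude

*Autonomous unpublished manuscript*

## Abstract

For systems with matched uncertainty, Karafyllis, Aslanidis and Krstic obtained a KL estimate for the plant state that does not involve the initial parameter estimate. Their estimate for strict feedback systems does involve it. We ask whether this difference is necessary. For constant parameters it is not. Every smooth parametric strict feedback system admits a smooth, time-invariant controller that regulates the state for all parameter values, with a KL estimate independent of the controller state. The estimate is exact on a prescribed ball of parameters and practical outside it.

We also establish two limits. First, suppose that a parameter enters a single equation, other than the last, with a nonzero linear part. Then, for every $C^1$ controller with a stable equilibrium for each parameter value, an overshoot bound independent of the controller state must have infinite slope at zero. Our design meets any such bound near zero. Second, our design tolerates arbitrary bounded time-varying parameters under the extended matching condition. No locally Lipschitz controller can do the same if a parameter enters a single equation before the last two, with a regressor that is nonzero near the origin whenever the first state is nonzero.

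## 1. Introduction

An adaptive controller carries a record of the plant it has been controlling. If the record is wrong, because of poor initialization or because the plant has changed, the controller itself may cause a large transient. It is therefore of interest to bound the plant state by a quantity that does not depend on the controller state. Existing performance guarantees without persistence of excitation include the following.

i) For matched uncertainty, nonlinear damping gives semi-global KL estimates [7]. It also gives global ones, with a residual term, that do not depend on the controller state ([5, Theorem 1] and [9]).

ii) For strict feedback systems, the transient bounds of adaptive backstepping [11], [12] depend on the initial estimation error. The global KL estimate of [5, Theorem 2] is stated in coordinates $T(x,\hat\theta)$, so the resulting bound on $x$ depends on $\hat\theta(0)$.

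iii) Deadzone-adapted controllers [6], [10] handle strict feedback systems with bounded time-varying parameters of unknown size. Their bounds depend on the initial adaptive gain.

iv) Regulation-triggered identification [8] gives exponential estimates with a constant that depends on $\hat\theta(0)$.

v) High-gain observers recover the transients of a nominal design [3], for uncertainties and initial conditions in known compact sets.

The two theorems of [5] thus suggest a question that does not appear to have been studied: *is the matching condition needed for a wrong estimate to be harmless?* The dependence in ii) is a property of the controllers and not only of their analysis. Section 4 shows that it produces unbounded peaks on a planar linear plant.

We show that no matching condition is needed when the parameters are constant, or have sufficiently many bounded derivatives (Theorem 1). Matching conditions nevertheless limit what can be achieved. Under the hypotheses of Theorem 2, an unmatched linear term rules out a linear overshoot bound. Under those of Theorem 3, a parameter that violates extended matching can prevent regulation by jumping repeatedly.

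The design uses several known tools. These are the parameter ball and nonlinear damping of [5], a monotone adaptive gain [16], dynamic scaling [13], a saturated high-gain differentiator [2], [3], and superlinear terms that make an observer's convergence time independent of its initial error [1].

Section 2 states the positive result and Section 3 the two obstructions. Section 4 gives examples, and Section 5 contains the proofs.

## Notation and notions

We write $s^+=\max(s,0)$, $|x|$ for the Euclidean norm, and $e_i$ for the coordinate vectors. For a positive definite matrix $P$, we set $\langle x,y\rangle_P=x^\top Py$ and $|x|_P^2=\langle x,x\rangle_P$. The classes $K_\infty$ and $KL$ are the usual ones. The space $W^{l,\infty}$ consists of the functions on $[0,\infty)$ whose weak derivatives of orders $0,\dots,l$ are essentially bounded.

As in [5], the plant is

$$\dot x_i=f_i(x_1,\dots,x_i)+g_i(x_1,\dots,x_i)x_{i+1}+\sum_{j=1}^p\varphi_{i,j}(x_1,\dots,x_i)\theta_j,\quad i=1,\dots,n, \tag{1}$$

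with $n\ge2$ and $x_{n+1}=u$. All functions are $C^\infty$, $f_i(0)=\varphi_{i,j}(0)=0$, and $g_i$ never vanishes. A controller of order $q$ is a system

$$\dot\zeta=w(x,\zeta),\qquad u=k(x,\zeta),\qquad \zeta\in\mathbb R^q. \tag{2}$$

**Definition 1.** Let $i_j$ be the first index $i$ with $\varphi_{i,j}\not\equiv0$. System (1) satisfies the *matching condition* if all $i_j=n$, and the *extended matching condition* [4] if all $i_j\ge n-1$. It is *matched to first order* if $\nabla\varphi_{i,j}(0)=0$ for all $i\le n-1$ and all $j$.

**Definition 2.** Let $l_j=(n-1-i_j)^+$. A signal $\theta$ is *admissible* if $\theta_j\in W^{l_j,\infty}$ for all $j$. We denote by $\vartheta(t)$ the vector of all $\theta_j^{(l)}(t)$ with $0\le l\le l_j$, and set $\|\theta\|=\operatorname{ess\,sup}|\vartheta|$.

Constant parameters are admissible, with $\|\theta\|=|\theta|$. Under extended matching, every bounded measurable signal is admissible.

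## 2. The parametric strict feedback form

**Theorem 1.** *Let $r\ge0$ and $\omega>0$, and let $a\in K_\infty$ satisfy $a(s)/s\to\infty$ as $s\to0^+$. There exist a $C^\infty$ controller (2) of order $n$ and functions $\sigma,\gamma\in K_\infty$, with $\sigma\le a$ near zero, such that for every admissible $\theta$ every solution of (1), (2) exists for all $t\ge0$ and satisfies*

$$|x(t)|\le\max\Big\{e^{-\omega t}\sigma(|x(0)|),\ \gamma\big((\|\theta\|^2-r)^+\big)\Big\}. \tag{3}$$

*Moreover:*

*(i) the equilibria are exactly the points with $x=0$;*

*(ii) for every constant $\theta$, one of these equilibria is Lyapunov stable;*

*(iii) $(x,\zeta)$ is bounded, uniformly for bounded sets of initial conditions and bounded $\|\theta\|$;*

*(iv) every solution satisfies $x(t)\to0$.*

*If (1) is matched to first order, the controller can be chosen so that $\sigma(s)/s$ is bounded near zero.*

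**Remarks.**

(a) The right side of (3) does not contain $\zeta(0)$. Estimates of this kind are called state-independent input-to-output stability estimates in [14]. Properties (i)–(iv) correspond to the standard properties listed in [5, Theorem 2].

(b) By time invariance, (3) can be restarted at any time. Suppose that a very large parameter jumps at time $t_0$ to a constant value with $|\theta|^2\le r$. Then $|x(t)|\le e^{-\omega(t-t_0)}\sigma(|x(t_0)|)$, however large the adaptive gain has become.

(c) The design rests on the fact that (1) is matched in the coordinates $x_1,\dot x_1,\dots,x_1^{(n-1)}$, where high gain causes no peaking. These coordinates depend on the true parameter. They are recovered by a differentiator that forgets its initial state before the control can move the plant appreciably. Near $x=0$, a slowly varying scaling hands control over to a smooth feedback that does not use the differentiator.

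## 3. Systems violating the matching conditions

We say that $\theta_j$ *enters only equation $i$* if $\varphi_{l,j}\equiv0$ for $l\ne i$. The first obstruction shows that the condition on $a$ in Theorem 1 is sharp.

**Theorem 2.** *Suppose that some $\theta_j$ enters only equation $i$, where $i\le n-1$ and $\nabla\varphi_{i,j}(0)\neq0$. Let (2) be a $C^1$ controller of any order such that, for every constant $\theta$, the closed loop has a Lyapunov stable equilibrium with $x=0$.*

*(a) If $\sigma\in K_\infty$ and all solutions with $\theta=0$ satisfy*

$$|x(t)|\le\sigma(|x(0)|),\qquad t\ge0, \tag{4}$$

*then $\sigma(s)/s\to\infty$ as $s\to0^+$.*

*(b) If the update law is replaced by arbitrary piecewise constant signals $\zeta(\cdot)$, then no $\sigma\in K_\infty$ satisfies (4) for $\theta=0$ and all such signals.*

The second obstruction concerns parameters that jump.

**Theorem 3.** *Suppose that some $\theta_j$ enters only equation $i$, where $i\le n-2$. Suppose that, for some $R>0$, $\varphi_{i,j}\ne0$ whenever $x_1\ne0$ and $\max_{l\le i}|x_l|\le R$. Let (2) be a locally Lipschitz controller of any order such that all solutions with $\theta=0$ exist for $t\ge0$ and satisfy*

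$$|x(t)|\le\beta(|x(0)|,t) \tag{5}$$

*for some $\beta\in KL$. Then there is $\Theta>0$, depending only on the plant, $R$ and $\beta$, with the following property. For every $\zeta(0)$ there exist $x(0)$ and a piecewise constant $\theta$ with values in $\{0,\pm\Theta e_j\}$ such that the solution either escapes in finite time or satisfies $\limsup_{t\to\infty}|x(t)|\ge R$.*

**Remarks.**

(a) Suppose that each parameter enters only one equation. Then the conclusions of Theorem 1 can hold with $\sigma(s)/s$ bounded near zero *if and only if* the plant is matched to first order. The obstruction is a form of the peaking phenomenon [15].

(b) The proof of [5, Theorem 1] uses a Lyapunov function of $x$ alone, and so applies to every update law. Theorem 2(b) shows that this method cannot extend to the plants considered there.

(c) Consider the class of plants (1) whose parameters are confined to the last $d$ equations, where $d\le n$. By Theorems 1 and 3, estimate (5) at $\theta=0$ can be combined with regulation for all bounded measurable $\theta$, throughout the class, *if and only if* $d\le2$.

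## 4. Examples

**Peaking in backstepping designs.** Consider $\dot x_1=x_2+\theta x_1$, $\dot x_2=u$. The designs of [5] and [11] make

$$\tfrac12x_1^2+\tfrac12\Xi^2+\tfrac1{2\gamma_1}(\hat\theta-\theta)^2,\qquad \Xi=x_2+\Psi,\quad \Psi=(\hat\theta+b_0+b_1\hat\theta^2+b_2x_1^2)x_1,$$

non-increasing for every $\theta$, where $\gamma_1,b_0>0$ and $b_1,b_2\ge0$. The derivative is affine in $\theta$, so necessarily $w=\gamma_1x_1(x_1+\Xi\Psi_{x_1})$ and

$$(x_1+\Xi\Psi_{x_1})(x_2+\hat\theta x_1)+\Xi(u+\Psi_{\hat\theta}w)\le0 .$$

Where $x_1$, $\hat\theta$ and $x_2+\hat\theta x_1$ are positive, this gives $w>0$ and $u\le-\hat\theta(x_2+\hat\theta x_1)$.

Take $\theta=0$, $x(0)=(s,0)$ and $\hat\theta(0)=\hat\theta_0$, with $s,\hat\theta_0>0$. If $|x_2|\le\hat\theta_0s/4$ on $[0,1/\hat\theta_0]$, then $x_1\ge3s/4$ and $u\le-\hat\theta_0^2s/2$ there. This forces $x_2(1/\hat\theta_0)\le-\hat\theta_0s/2$, a contradiction. Hence

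$$\sup_{t\ge0}|x(t)|\ge\hat\theta_0|x(0)|/4 .$$

Theorem 1 removes this dependence on the controller state. By Theorem 2, the resulting bound cannot be linear.

**One more integrator.** Theorem 3 applies to $\dot x_1=x_2+\theta x_1$, $\dot x_2=x_3$, $\dot x_3=u$. Regulation alone is easy for this plant. Take

$$u=-\lambda^3x_1-3\lambda^2x_2-3\lambda x_3,\qquad \lambda=\lambda_0+e^z,\qquad \dot z=\frac{|x|^2}{1+|x|^2},$$

with $\lambda_0\geq1$. For any bounded measurable $\theta$, the vector $(\lambda^2x_1,\lambda x_2,x_3)$ decays exponentially once $\lambda$ is large enough. So $z$ is bounded, and Barbălat's lemma gives $x\to0$. For large $\lambda_0$ and $\theta=0$ we even have $|x(t)|\le \mathrm{const}\cdot\lambda(0)^2e^{-t}|x(0)|$. The obstruction therefore comes from requiring independence of the controller state.

**The Moore–Greitzer model.** The example of [5] is $\dot x_1=\theta_1x_1^2+\theta_2x_1^3+x_2$, $\dot x_2=u$. Theorem 1 gives (3) and regulation for all bounded measurable $\theta$, with $\sigma(s)/s$ bounded near zero. If an integrator is added at the input, this remains true for bounded Lipschitz $\theta$. By Theorem 3 it becomes impossible for bounded piecewise constant $\theta$.

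## 5. Proofs

### 5.1 Proof of Theorem 1

We use the following fact three times. If $\epsilon:[1,\infty)\to(0,\infty)$ is bounded away from zero on compact sets, then there is a positive $C^\infty$ function $h$ with $h+|h'|\le\epsilon$. Indeed, choose a smooth non-increasing $\epsilon_1$ with $0<\epsilon_1\le\epsilon/2$, and set $h(s)=\int_s^\infty e^{-\tau}\epsilon_1(\tau)\,d\tau$.

Relations involving time derivatives are understood almost everywhere.

***1st part: coordinates.*** Take $x_1$ and its first $n-1$ derivatives along (1) with $\theta=0$ as the new state, and the $n$-th derivative as the new input. The change of state is a triangular global diffeomorphism fixing the origin. It preserves the indices $i_j$, first-order matching and the form of (3). Near zero it replaces $\sigma(s)$ by at most $b_0\sigma(b_0s)$ for a constant $b_0$, which is offset by using $a(s/b_0)/b_0$ in place of $a$. We may therefore assume $f_i=0$ and $g_i=1$.

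Put $m=n-1$, $y=(x_1,\dots,x_m)$ and $v=x_n$. By induction, the derivatives of $x_1$ along the actual solution are

$$\xi_i=x_1^{(i-1)}=x_i+c_i(x_1,\dots,x_{i-1},\vartheta),\qquad i=1,\dots,n.$$

Here $c_i$ is smooth, $c_i(0,\vartheta)=0$, and $c_i$ involves $\theta_j^{(l)}$ only for $l\le i-1-i_j$. Thus $\xi=(\xi_1,\dots,\xi_m)$ is locally absolutely continuous, and

$$\dot\xi=A\xi+e_m(v+\Delta),\qquad \dot v=u+\phi, \tag{6}$$

where $A$ is the upper shift matrix, $\Delta=c_n(y,\vartheta)$ and $\phi=\sum_j\varphi_{n,j}(x)\theta_j$.

Choose a row $K$, a column $b$ and matrices $P,Q\ge I$ such that $F=A-e_mK$ and $F_o=A-be_1^\top$ satisfy

$$\langle X,FX\rangle_P\le-(\omega+1)|X|_P^2,\qquad \langle X,F_oX\rangle_Q\le-2|X|_Q^2$$

for all $X\in\mathbb R^m$. Let $c\ge1$ bound $|K|$, $|b|$, the ratios $|X|_P/|X|$ and $|X|_Q/|X|$, the $P$-operator norms of $F$ and $\operatorname{diag}(m,\dots,1)$, and the $Q$-operator norm of $\operatorname{diag}(0,\dots,m-1)$. For $\lambda\ge1$ set

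$$D=\operatorname{diag}(\lambda^m,\dots,\lambda),\qquad X=D\xi,\qquad d=\Delta+KD(\xi-y).$$

The vector $(x_1,\dots,x_{i-1})$ is a smooth function of $(\xi_1,\dots,\xi_{i-1},\vartheta)$ that vanishes when these $\xi_l$ do. Hence $|c_i|\le\mathrm{const}\sum_{l<i}|\xi_l|$ on compact sets. So there is a smooth non-decreasing function $C\ge c$ such that, for all $s,\lambda\geq1$ and $|\vartheta|^2,|y|^2\le s$,

$$|y|\le C(s)|\xi|,\qquad |\xi|+|\Delta|\le C(s)|y|,\qquad |\Delta|+|d|\le C(s)|X|/\lambda. \tag{7}$$

In the first-order matched case, induction shows that all $c_i$ vanish to second order at $y=0$. We may then also assume

$$|d|\le C(s)|y||X|\qquad\text{for }\lambda=1. \tag{8}$$

***2nd part: the controller.*** The controller state is $\zeta=(z,\eta)\in\mathbb R\times\mathbb R^m$. Set

$$\dot z=|x|^2,\qquad \rho=1+r+e^z+|y|^2,\qquad \bar\rho=\rho+v^2. \tag{9}$$

After enlarging $C$, we have

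$$|\phi|+|\dot y|\le C(\bar\rho)|x|,\qquad |\dot\rho|\le C(\bar\rho)|x|^2\qquad\text{if }|\vartheta|^2\le\bar\rho. \tag{10}$$

From now on $C$ without an argument means $C(\rho)$. Define the functions of $\rho$

$$G=32C,\qquad \Lambda=8cC,\qquad V=4cCG\Lambda^m\sqrt\rho,\qquad \rho^*=\rho+4V^2,$$

and let $a_1(s)=\sqrt{s\,a(s/2)}$. In the first-order matched case take instead $\Lambda=1$ and $a_1=0$.

By (10) there is a smooth non-decreasing $J$ with $J(s)\ge3C(s)$ and

$$J(\bar\rho)\ge\omega+3C(\bar\rho)+|\dot G|/G+|\dot V|/V\qquad\text{if }|\vartheta|^2\le\bar\rho. \tag{11}$$

Choose a smooth $\delta(\rho)>0$ with

$$\delta+|\delta'|\le\big(8c^2G\rho^*J(\rho^*)\big)^{-1}. \tag{12}$$

Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $\chi'\le2$. Let $\operatorname{sat}$ be smooth, equal to the identity on $[-1,1]$, and bounded in modulus by $2$. Put

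$$S_1=4^{m+1}c\,C(\bar\rho+1),\qquad S=4c\Lambda^mS_1,\qquad M=\chi(v^2/V^2)\big(2J(\bar\rho)+5S\Lambda/\delta\big).$$

Two positive smooth functions $\mu(\bar\rho)$ and $h(\bar\rho)$ will be chosen below. For $x\ne0$ define

$$\nu=-\mu\ln|x|,\qquad \lambda=\Lambda^{\chi(\nu)},\qquad \alpha=1-\chi(\nu-1),\qquad N=\lambda/\delta,$$

$$L=h^{-2},\qquad \Sigma=\operatorname{diag}(1,L^{-1},\dots,L^{1-m}),\qquad \pi=\chi\big(h^2|\Sigma\eta|_Q^2\big)|\Sigma\eta|_Q^2,$$

$$\Omega=L\Sigma^{-1}b\,(x_1-\eta_1)-\pi\eta,\qquad \hat d=\Omega_m+KD(\eta-y).$$

The controller consists of (9) and

$$\dot\eta=\big(1-\chi(\nu-3)\big)(A\eta+e_mv+\Omega), \tag{13}$$

$$u=-N\Big(v+KDy+\alpha S|x|\operatorname{sat}\frac{\hat d}{S|x|}\Big)-Mv. \tag{14}$$

Near any point with $x=0$ we have $\nu>5$, so $\lambda=\Lambda$, $\alpha=0$ and $\dot\eta=0$. The controller therefore extends smoothly to $x=0$, with $w=0$ and $k=0$ there. Together with (9), this proves (i). By uniqueness, we need only estimate solutions on which $x$ never vanishes.

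Because of the saturation, there is a continuous non-decreasing $H$, *independent of the choice of $\mu$ and $h$*, with

$$|\dot x|\le H(\bar\rho)|x|,\qquad |\dot{\bar\rho}|\le H(\bar\rho)|x|^2\qquad\text{if }|\vartheta|^2\le\bar\rho. \tag{15}$$

Assume $|\vartheta|^2\le\bar\rho$. If $\nu\ge0$, then $|x|\le1$ and $|\dot\nu|\le(\mu+|\mu'|)H$. If $\nu\ge1$, then $|x|\le e^{-1/\mu}\le\mu$ and

$$|\dot\lambda|/\lambda\le2|\dot\nu|\ln\Lambda+(\Lambda'/\Lambda)C(\bar\rho)\mu^2 .$$

If $\nu<1$, then $\dot\lambda=0$. We can therefore choose $\mu$ so that

$$|\dot\nu|\le1\ \text{ when }\nu\ge0,\qquad |\dot\lambda|\le\frac{\lambda}{8c},\qquad 8cC\mu\le1. \tag{16}$$

Unless we are in the first-order matched case, we also require

$$\Lambda^mC\,s\le a_1(s)\qquad\text{for }0\le s\le\mu. \tag{17}$$

This is possible because $a_1(s)/s\to\infty$ as $s\to0^+$.

By (10) and (16), the quantity $N+N|KD|+|\frac{d}{dt}(N\alpha)|$ is bounded by a continuous function $H_1(\bar\rho)$ that does not depend on $h$. Finally, choose $h$ so that

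$$\begin{gathered}
h\le\min\{1/c,\,e^{-3/\mu}\},\qquad 2hS_1\sqrt{\bar\rho}\le1,\qquad 6e^{-1/(9h)}\le h^{2m+2},\\
2|h'|\bar\rho H(\bar\rho)\le1,\qquad 2h\big(\omega+(\bar\rho+1)H(\bar\rho+1)\big)\le\ln2,\qquad 6h^2S_1C(\bar\rho)H_1\le1 .
\end{gathered} \tag{18}$$

***3rd part: the differentiator forgets its initial state.*** Let $\Theta=\|\theta\|$. Call a time interval *good* if $\rho\ge\Theta^2$ on it. Fix a good interval with left endpoint $t_0$, and write $h(t)$ for $h(\bar\rho(t))$. By (15) and (18), on this interval $|\dot h|\le1/2$, and

$$|t'-t|\le2h(t)\quad\Longrightarrow\quad\bar\rho(t')\le\bar\rho(t)+1,\quad |x(t')|\le2|x(t)|. \tag{19}$$

Let $t_1=t_0+2h(t_0)$ and $\varepsilon=\eta-\xi$. We claim that, at every $t\ge t_1$ in the interval with $\nu(t)\le3$,

$$|\varepsilon|\le h^2S_1|x|,\qquad |\hat d|\le S|x|. \tag{20}$$

Put $h_*=h(t)$. Since $|\dot h|\le1/2$, the window $[t-h_*,t]$ lies in the good interval, and $h_*/2\le h\le3h_*/2$ on it. By (16), $\nu\le4$ on the window, so the first factor in (13) equals one. Hence

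$$\frac{d}{dt}(\Sigma\varepsilon)=LF_o\Sigma\varepsilon-\frac{\dot L}{L}\operatorname{diag}(0,\dots,m-1)\Sigma\varepsilon-L^{1-m}\Delta e_m-\pi\Sigma\eta .$$

Let $E=|\Sigma\varepsilon|_Q$. Since $c|\dot L|/L\le c/h\le L$, we get for $E>0$

$$\dot E\le-LE+cL^{1-m}|\Delta|-\pi\langle\Sigma\varepsilon,\Sigma\eta\rangle_Q/E .$$

By (7) and (18), $|\Sigma\xi|_Q\le1/(2h)$. If $\pi>0$, then $|\Sigma\eta|_Q>1/h$, and so $\langle\Sigma\varepsilon,\Sigma\eta\rangle_Q\ge\frac12|\Sigma\eta|_Q^2$. The last term is thus never positive. If $E\ge3/h$, then $|\Sigma\eta|_Q\ge5E/6$ and $\pi=|\Sigma\eta|_Q^2$, so this term is at most $-E^3/5$.

Let $\bar\Delta$ be the essential supremum of $|\Delta|$ on the window, and let $E_*=2c\,4^mh_*^{2m}\bar\Delta$. We have shown that

$$\dot E\le-\frac{2E}{9h_*^2}\ \text{ if }E>E_*,\qquad \dot E\le-\frac{E^3}{5}\ \text{ if }E>\max\{E_*,6/h_*\}.$$

The second inequality gives $E\le\max\{E_*,6/h_*\}$ at the midpoint of the window, whatever the initial value, because $\sqrt{5/h_*}\le6/h_*$. The first then gives

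$$E(t)\le\max\{E_*,\ 6h_*^{-1}e^{-1/(9h_*)}\}\le h_*^{2m}S_1|x(t)| .$$

For the last step we used (18), the bound $\bar\Delta\le2C(\bar\rho+1)|x(t)|$ from (7) and (19), and $h_*\le e^{-3/\mu}\le|x(t)|$.

At time $t$ it follows that $|\varepsilon|\le L^{m-1}E\le h^2S_1|x|$. Also $E\le1/(2h)$, so $\pi=0$ and $|\Omega_m|\le cL^mE\le cS_1|x|$. Hence

$$|\hat d|\le cS_1|x|+c\Lambda^m(|\varepsilon|+|\xi|+|y|)\le S|x|,$$

which proves (20).

***4th part: decay on good intervals.*** Let $t\ge t_1$ and put $\tilde v=v+N\alpha\varepsilon_m$. Where $\nu>3$ we have $\alpha=0$. Where $\nu\le3$, the saturation is inactive by (20), and $\hat d-d=\dot\varepsilon_m+KD\varepsilon$. Since $KDy+d=\Delta+KX$, in both cases

$$\dot{\tilde v}=-N\big(v+\Delta+KX-(1-\alpha)d\big)-Mv+\psi, \tag{21}$$

with $\psi=\phi+\varepsilon_m\frac{d}{dt}(N\alpha)-N\alpha KD\varepsilon$. By (7), (18) and (20),

$$|\tilde v-v|\le\frac{|x|}{6C}\le\frac{|X|+|v|}{6}.$$

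Using also (10), we obtain

$$|\tilde v-v|\le\tfrac15(|X|+|\tilde v|),\qquad |\psi|\le2C(\bar\rho)|x|. \tag{22}$$

Let $C_0\ge c$ be any number with $|y|\le C_0|X|$ and $|\Delta|+|d|\le C_0|X|$. We claim that

$$|\tilde v|\ge16C_0|X|\quad\Longrightarrow\quad\frac{d}{dt}\ln|\tilde v|\le-\omega-\frac{|\dot G|}{G}. \tag{23}$$

Indeed, the hypothesis gives $|v-\tilde v|\le|\tilde v|/4$, $|x|\le3|\tilde v|/2$ and $|\Delta+KX-(1-\alpha)d|\le|\tilde v|/8$. By (21), the derivative is then at most $-(N+M)/2+3C(\bar\rho)$. If $|v|\le2V$, then $\bar\rho\le\rho^*$ and (12) gives $N\ge2J(\bar\rho)$. Otherwise $M\ge2J(\bar\rho)$. So (23) follows from (11).

Now define

$$Z=X+\delta\tilde ve_m,\qquad W=\max\{|Z|_P,\ |\tilde v|/G\}.$$

By (7), (12) and (22),

$$|Z-X|_P\le\frac W{8c},\qquad |X|_P\le2W,\qquad |v|\le2GW,\qquad |x|\le3GW. \tag{24}$$

We show that $\dot W\le-\omega W$. Where $W=|\tilde v|/G$, we have $|\tilde v|\ge16C|X|$, and (23) applies with $C_0=C$.

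Where $W=|Z|_P$, we have $W\le2|X|_P\le2c\Lambda^mC\sqrt\rho$. Hence $|v|\le V$, so $M=0$ and $\bar\rho\le\rho^*$. Since $\delta N=\lambda$, equations (6) and (21) give

$$\dot Z=\lambda FZ+\lambda F(X-Z)+\lambda(1-\alpha)d\,e_m+\frac{\dot\lambda}{\lambda}\operatorname{diag}(m,\dots,1)X+(\delta\psi+\dot\delta\tilde v)e_m .$$

Each of the last four terms has $P$-norm at most $\lambda W/4$:

- For the first, use (24).
- The second vanishes unless $\nu>2$. Then $\lambda=\Lambda$, and (7) gives $c|d|\le2cCW/\Lambda=W/4$. In the first-order matched case, (8) and (16) give instead $c|d|\le2cC\mu W\le W/4$.
- For the third, use (16) and (24).
- The fourth is at most $6cG\rho^*C(\rho^*)(\delta+|\delta'|)W\le W/4$, by (10), (12), (22) and (24).

So $\dot W\le-\lambda\omega W\le-\omega W$ in this case too.

Let $B=|X(t_1)|+|v(t_1)|$. Then $|\tilde v(t_1)|\le2B$ and $W(t_1)\le2cB$. Therefore

$$|\xi(t)|\le|X(t)|\le4cBe^{-\omega(t-t_1)}. \tag{25}$$

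The weight $G$ depends on $z$, so we estimate $v$ separately. By (25), $|y|$ is bounded in terms of $\Theta$ and $B$ alone. Hence (7) allows us to use (23) with a constant $C_0$ that is a continuous non-decreasing function of $\Theta+B$. By (23) and (25), $e^{\omega(t-t_1)}|\tilde v|$ cannot increase beyond $64cC_0B$. With (22), this yields

$$|x(t)|\le82cC_0Be^{-\omega(t-t_1)}.$$

It remains to bound $B$. Let $s=|x(t_0)|$. By (18) and (19), $|x|\le2s$ on $[t_0,t_1]$ and $e^{\omega(t_1-t_0)}\le2$. If $\lambda(t_1)=1$, then $|X(t_1)|\le2sC(1+\Theta^2+4s^2)$ by (7). Otherwise $|x(t_1)|\le\mu$, and (7) and (17) give $|X(t_1)|\le a_1(2s)$.

We conclude that on every good interval, including one that ends before $t_1$,

$$|x(t)|\le e^{-\omega(t-t_0)}\Gamma(\Theta,|x(t_0)|),\qquad \Gamma(\Theta,s)=\kappa(\Theta+s)\big(s+a_1(2s)\big). \tag{26}$$

Here $\kappa\ge1$ is continuous, non-decreasing and independent of the solution.

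***5th part: the global estimate.*** Work on the maximal interval of existence, and let $s=|x(0)|$. If $|v|\ge(2+\Theta)V$, then $\bar\rho\ge\Theta^2$ and $|y|\le|v|$. In that case (10), (11) and (14) give

$$\frac{d}{dt}\ln\frac{|v|}V\le-M+5NS+2C(\bar\rho)+\frac{|\dot V|}{V}\le-\omega .$$

Since $V\ge1$, at all times

$$|v|/V\le\max\{2+\Theta,\ e^{-\omega t}s\}. \tag{27}$$

Fix $t$. If $[0,t]$ is good, (26) gives $|x(t)|\le\max\{\Gamma(\Theta,\Theta),e^{-\omega t}\Gamma(s,s)\}$.

Otherwise let $t_0\le t$ be the last time with $\rho(t_0)\le\Theta^2$. Then (26) holds from $t_0$ to $t$ (trivially if $t_0=t$), and (27) gives

$$|x(t_0)|\le\Theta+V(\Theta^2)\max\{2+\Theta,\ e^{-\omega t_0}s\}.$$

If the maximum equals $2+\Theta$, then $|x(t)|$ is bounded by a function of $\Theta$. If not, then $\Theta\le s$ and $e^{\omega t_0}\le s$, so $|x(t)|\le e^{-\omega t}s\,\Gamma(s,s+sV(s^2))$. Thus there is a continuous non-decreasing $\Gamma_1\ge1$ such that, in all cases,

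$$|x(t)|\le\max\{\Gamma_1(\Theta),\ e^{-\omega t}\Gamma_1(s)\}. \tag{28}$$

Define

$$\sigma(s)=\Gamma(\sqrt{r+1},s)+\chi(2s)\Gamma_1(s),\qquad \gamma(s)=s\,\Gamma_1(\sqrt{r+s}).$$

If $\Theta^2\le r+1$, all times are good and (26) gives (3). If $\Theta^2>r+1$, then (28) gives (3), because $\Gamma_1(s)\le\Gamma_1(\Theta)$ for $s\le1$ and $\Gamma_1(s)\le\sigma(s)$ for $s\ge1$. As $s\to0$ we have $\sigma(s)=O(s+\sqrt{s\,a(s)})=o(a(s))$. In the first-order matched case, $\sigma(s)=O(s)$.

The state $z$ is non-decreasing. Once $e^z\ge\Theta^2$, all later times are good, so $z$ increases further by at most $\Gamma(\Theta,\sup|x|)^2/(2\omega)$. Hence $\bar\rho$ is bounded and $h$ is bounded away from zero. For large $|\eta|$, the cubic term $-\pi\eta$ in (13) then gives $\eta^\top\dot\eta\le0$. These bounds are uniform on bounded sets of data, which proves global existence and (iii). Since $z$ is bounded, $x\in L^2$, and Barbălat's lemma gives (iv).

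Finally, let $\theta$ be constant and $e^{z^*}>|\theta|^2$. For solutions starting near $(0,z^*,\eta^*)$, all times are good. By (26), $x$ and the increment of $z$ stay small. So $\nu>5$ throughout and $\eta$ is constant. This proves (ii). ∎

### 5.2 Proof of Theorem 2

For part (b) we argue by contradiction, so (4) is assumed in both parts. Taking $x(0)=0$ gives $k(0,\zeta)=0$ for all $\zeta$.

Let $(A_0,B_0)$ be the linearization of (1) at the origin for $\theta=0$. The matrix $A_0$ is lower Hessenberg with nonzero superdiagonal, and $B_0=g_n(0)e_n$. Put

$$\mathcal E=\{\zeta:w(0,\zeta)=0\},\qquad F_\zeta=A_0+B_0\frac{\partial k}{\partial x}(0,\zeta),$$

and let $\ell$ be the row vector $\nabla\varphi_{i,j}(0)$, of length $n$. For $\theta=\theta_je_j$ and $\zeta\in\mathcal E$, the closed-loop Jacobian at $(0,\zeta)$ is block triangular, with diagonal block $F_\zeta+\theta_je_i\ell$. We claim that

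$$\sup\{|e^{F_\zeta t}|:\zeta\in\mathcal E,\ 0\le t\le1\}=\infty. \tag{29}$$

Suppose the supremum is $M<\infty$. Then $|e^{F_\zeta t}|\le M^{t+1}$, so $|(sI-F_\zeta)^{-1}|\le M/(s-\ln M)$ for real $s>\ln M$.

Let $i-\nu$ be the index of the last nonzero entry of $\ell$. For $0\le l\le\nu$, the last nonzero entry of $\ell A_0^l$ has index $i-\nu+l\le n-1$. Hence $\ell F_\zeta^l=\ell A_0^l$ for $l\le\nu+1$. Also $\ell A_0^le_i=0$ for $l<\nu$, and $b:=\ell A_0^\nu e_i\ne0$. Expanding the resolvent gives

$$s^{\nu+1}\ell(sI-F_\zeta)^{-1}e_i=b+\ell A_0^{\nu+1}(sI-F_\zeta)^{-1}e_i .$$

Choose $s_0>\ln M$ such that the last term has modulus at most $|b|/2$ at $s=s_0$, for all $\zeta\in\mathcal E$. Take $\theta_j=4s_0^{\nu+1}/b$. The function

$$\frac{\det(sI-F_\zeta-\theta_je_i\ell)}{\det(sI-F_\zeta)}=1-\theta_j\ell(sI-F_\zeta)^{-1}e_i$$

is at most $-1$ at $s_0$ and tends to $1$ as $s\to\infty$. It therefore has a positive zero. So every equilibrium with $x=0$ is unstable for this $\theta$, contrary to the hypothesis. This proves (29).

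(a) Differentiating the flow at $(0,\zeta)$ for $\zeta\in\mathcal E$, we obtain from (4) that $|e^{F_\zeta t}|\le\liminf_{s\to0^+}\sigma(s)/s$. Now apply (29).

(b) Write $F_0=F_{\zeta_0}$ for some $\zeta_0\in\mathcal E$. By (29), there are matrices $F_l=F_{\zeta_l}$ with $\max_{[0,1]}|e^{F_lt}|\to\infty$. Fix $M>1$ and let $t_l$ be the first time at which $|e^{F_lt}|=M$. Since $\max_{[0,1]}|e^{F_lt}|\le M^{1+1/t_l}$, we have $t_l\to0$.

The first $n-1$ rows of $F_l$ are those of $A_0$. So along a subsequence $e^{F_lt_l}\to I+e_n\ell_0$, for a row $\ell_0$ with $|\ell_0|\ge M-1$. Now

$$\operatorname{tr}\big(e^{F_0\tau}(I+e_n\ell_0)\big)=\operatorname{tr}e^{F_0\tau}+\ell_0e^{F_0\tau}e_n .$$

The pair $(F_0,e_n)$ is controllable, so $\max_{\tau\in[0,1]}|\ell_0e^{F_0\tau}e_n|$ is a norm of $\ell_0$. For large $M$, the trace therefore exceeds $n$ in modulus at some $\tau$. For large $l$, the matrix $e^{F_0\tau}e^{F_lt_l}$ then has an eigenvalue outside the unit circle. Switching periodically between $\zeta_l$ and $\zeta_0$, for durations $t_l$ and $\tau$, makes $x=0$ unstable. This contradicts (4). ∎

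### 5.3 Proof of Theorem 3

Let $y=(x_1,\dots,x_{n-1})$, and let $|y|_\infty$ be its maximum norm. Call $t_0$ a *peak* of a solution if the following hold:

- $\theta=0$ after $t_0$;
- $|y(t)|_\infty\le|y(t_0)|_\infty=R$ for all $t\ge t_0$;
- if $|x_{n-1}(t_0)|=R$, then $\dot x_{n-1}(t_0)=0$.

We show that one parameter pulse after a peak can always produce another peak. All constants below depend only on the plant, $R$ and $\beta$. Let $c>0$ bound $|f_l+g_lx_{l+1}|$ for $l\le n-2$ and $|y|_\infty\le R$.

***1st part: after a peak.*** There is $t_1\ge t_0$ with $|y(t_1)|_\infty\ge3R/4$ and $|\dot x_{n-1}(t_1)|\le8c$. If $|x_{n-1}(t_0)|=R$, take $t_1=t_0$. Otherwise $|x_l(t_0)|=R$ for some $l\le n-2$. Then $|x_l|\ge3R/4$ on $[t_0,t_0+R/(4c)]$, and the mean value theorem for $x_{n-1}$ on this interval provides $t_1$.

Equation $n-1$ of (1) now bounds $|x_n(t_1)|$ by a constant. Since (5) holds for every controller state, $|x(t)|$ is bounded by a constant for all $t\ge t_1$. Hence $y$ has a fixed Lipschitz constant $c_1$ there, in the maximum norm. Let $t^*$ be the last time at which $|y|_\infty=R/2$. Then $t^*\ge t_0+R/(4c_1)$.

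There is a constant $\epsilon>0$ such that $|x_1(t_2)|\ge\epsilon$ for some $t_2\in[t^*,t^*+1]$. Otherwise, the Arzelà–Ascoli theorem would give a Lipschitz function $y$ on $[0,1]$ that satisfies the first $n-2$ equations of (1) with $\theta=0$, and has $|y(0)|_\infty=R/2$ and $x_1\equiv0$. These equations would force $x_2\equiv\dots\equiv x_{n-1}\equiv0$ in turn, which is impossible.

***2nd part: a long pulse reaches level $R$.*** There is a constant $\Theta$ such that applying $\theta=\pm\Theta e_j$ from time $t_2$, with a suitable sign, makes it impossible to keep $|y|_\infty\le R$ forever.

If $i=1$, choose the sign so that $\theta_jx_1\varphi_{1,j}(x_1)>0$ at $t_2$. For large $\Theta$ we have $\frac{d}{dt}|x_1|\ge1$ as long as $|y|_\infty\le R$.

If $i\ge2$ and $|y|_\infty\le R$, then $|x_1|\ge\epsilon/2$ for a time $\epsilon/(2c)$. During this time $\varphi_{i,j}$ has constant sign and is bounded away from zero. For large $\Theta$, the state $x_i$ would change by more than $2R$.

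Fix such a $\Theta$, and fix $\zeta(0)$. We may assume that no solution from $\zeta(0)$, under a signal of the stated type, escapes in finite time.

***3rd part: a shorter pulse produces a peak.*** Apply this pulse on $[t_2,t_2+\tau)$, set $\theta=0$ afterwards, and define

$$\Phi(\tau)=\sup_{t\ge t_2}|y(t)|_\infty .$$

The function $\Phi$ is continuous. Indeed, the solution depends continuously on $\tau$ on bounded time intervals, and (5) controls the tail locally uniformly in $\tau$. We have $\Phi(0)\le R/2$, and $\Phi(\tau)\ge R$ for some $\tau$ by the second part.

Take the smallest $\tau$ with $\Phi(\tau)=R$. The supremum is attained at some $t_0'>t_2$. Moreover $t_0'\ge t_2+\tau$, since otherwise a shorter pulse would already reach level $R$. The function $x_{n-1}$ is $C^1$, because $\theta_j$ does not enter equation $n-1$. So $\dot x_{n-1}(t_0')=0$ if $|x_{n-1}(t_0')|=R$. Hence $t_0'$ is a peak.

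To obtain a first peak, take $\theta=0$ and $x(0)=se_1$ with $0\le s\le R$. The quantity $\sup_{t\ge0}|y(t)|_\infty$ is continuous in $s$, vanishes at $s=0$, and is at least $R$ at $s=R$. Choose $s$ for which it equals $R$. Since $x_{n-1}(0)=0$, any time at which it is attained is a peak.

Now repeat the construction. Each pulse begins at least $R/(4c_1)$ after the preceding peak, and leaves the earlier part of the solution unchanged. The resulting signal is piecewise constant, and $|x|\ge R$ at a sequence of times tending to infinity. ∎

## 6. Conclusions

For constant parameters, the transient of an adaptively controlled strict feedback system need not depend on what the controller has previously learned. When each parameter enters one equation, first-order matching decides whether the overshoot bound can be linear near zero. For arbitrary bounded parameter variations, the guarantee extends to all plants satisfying extended matching, and it can fail one integrator further from the input.

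The results continue the study of overshoot in [12] and of decay rates in [5], and they concern what is achievable in principle. The controller uses large gains and a differentiator, and we make no claim about measurement noise. We also leave open whether its order can be reduced, and whether fewer than $l_j$ bounded derivatives suffice when $l_j\ge2$.

## References

[1] V. Andrieu, L. Praly and A. Astolfi, "Homogeneous Approximation, Recursive Observer Design, and Output Feedback", *SIAM Journal on Control and Optimization*, 47, 2008, 1814–1850.

[2] F. Esfandiari and H. K. Khalil, "Output Feedback Stabilization of Fully Linearizable Systems", *International Journal of Control*, 56, 1992, 1007–1037.

[3] L. B. Freidovich and H. K. Khalil, "Performance Recovery of Feedback-Linearization-Based Designs", *IEEE Transactions on Automatic Control*, 53, 2008, 2324–2334.

[4] I. Kanellakopoulos, P. V. Kokotović and R. Marino, "An Extended Direct Scheme for Robust Adaptive Nonlinear Control", *Automatica*, 27, 1991, 247–255.

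[5] I. Karafyllis, A. Aslanidis and M. Krstic, "Adaptive Regulation with Global KL Guarantees", arXiv:2301.04300, 2023.

[6] I. Karafyllis, A. Aslanidis and M. Krstic, "Partial-State Deadzone-Adapted Disturbance Suppression Control for Strict-Feedback Systems", arXiv:2610.05797, 2026.

[7] I. Karafyllis and A. Chaillet, "Lyapunov Conditions for Uniform Asymptotic Output Stability and a Relaxation of Barbălat's Lemma", *Automatica*, 132, 2021, 109792.

[8] I. Karafyllis and M. Krstic, "Adaptive Certainty-Equivalence Control with Regulation-Triggered Finite-Time Least-Squares Identification", *IEEE Transactions on Automatic Control*, 63, 2018, 3261–3275.

[9] I. Karafyllis and M. Krstic, "Deadzone-Adapted Disturbance Suppression Control for Global Practical IOS and Zero Asymptotic Gain to Matched Uncertainties", arXiv:2311.07938, 2023.

[10] I. Karafyllis, M. Krstic and A. Aslanidis, "Deadzone-Adapted Disturbance Suppression Control for Strict-Feedback Systems", arXiv:2402.17222, 2024.

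[11] M. Krstic, I. Kanellakopoulos and P. V. Kokotović, *Nonlinear and Adaptive Control Design*, Wiley, 1995.

[12] M. Krstic, P. V. Kokotović and I. Kanellakopoulos, "Transient-Performance Improvement with a New Class of Adaptive Controllers", *Systems and Control Letters*, 21, 1993, 451–461.

[13] L. Praly, "Asymptotic Stabilization via Output Feedback for Lower Triangular Systems with Output Dependent Incremental Rate", *IEEE Transactions on Automatic Control*, 48, 2003, 1103–1108.

[14] E. D. Sontag and Y. Wang, "Notions of Input to Output Stability", *Systems and Control Letters*, 38, 1999, 235–248.

[15] H. J. Sussmann and P. V. Kokotović, "The Peaking Phenomenon and the Global Stabilization of Nonlinear Systems", *IEEE Transactions on Automatic Control*, 36, 1991, 424–440.

[16] J. C. Willems and C. I. Byrnes, "Global Adaptive Stabilization in the Absence of Information on the Sign of the High Frequency Gain", *Lecture Notes in Control and Information Sciences*, 62, Springer, 1984, 49–57.
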